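# CASGO: Structured Gradient Optimization Without Paying for Noise in Flat Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex guarantees for ASGO and its accelerated successors share the stochastic term $D\|V\|_*/\sqrt N$. Here $V^2$ bounds the noise covariance, $D$ is a spectral-norm distance to a minimizer, and $N$ is the number of samples. We improve this term under the same assumptions. A new algorithm, CASGO, replaces it, up to logarithmic factors, by
$$\sum_i\min\Big\{D^2\lambda_i,\ \frac{D\bar v_i}{\sqrt N}\Big\},$$
where $\lambda_i$ are the eigenvalues of the smoothness matrix $L$ and $\bar v_i$ are tail averages of those of $V$. This sum is at most twice the old term and can be smaller by a power of the dimension. CASGO is accelerated and is given neither $L$ nor $V$. A lower bound shows that, for square and wide matrices, the new term is optimal up to logarithms for every pair of spectra among methods with bounded output. A one-stage version with one tuned scalar improves the best previous bound with no logarithmic loss.

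## 1 Introduction

Many recent optimizers keep the matrix shape of a parameter $W\in\mathbb R^{m\times n}$ and precondition its gradients accordingly. A central example is ASGO [An et al., 2025], also called one-sided Shampoo [Xie et al., 2025a]. Up to damping, its update is
$$W_{t+1}=W_t-\eta\Big(\sum_{s\le t}G_sG_s^\top\Big)^{-1/2}G_t .$$
Consider a convex objective with smoothness matrix $L$ and noise matrix $V$. An et al. show that $T$ steps with batch size $M$ give an error of order
$$\frac{D_{\rm op}^2\|L\|_*}{T}+\frac{D_{\rm op}\|V\|_*}{\sqrt{MT}},\tag{1}$$
apart from a damping term. Here $D_{\rm op}$ bounds the spectral distance from every iterate to a minimizer. The strongest later bound we know of under these assumptions is due to Kovalev [2026]. It needs only a bound $D$ on the initial distance, and has order
$$\frac{D^2\|L\|_*}{T^2}+\frac{D\|V\|_*}{\sqrt{MT}}.\tag{2}$$

The stochastic term has the same form in both. It charges $Dv_i/\sqrt{MT}$ for every eigenvalue $v_i$ of $V$. However, a direction of curvature $\lambda_i$ costs only about $D^2\lambda_i$ even if it is never optimized. When many directions are noisy and nearly flat, most of the charge looks avoidable. *Can a method pay the smaller of the two prices throughout the spectrum, without being told which directions are flat or noisy?*

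Heavier damping gives a partial answer, since it stops the method from following weak gradients. But it must be tuned, and it can only cut off the lower end of the spectrum. We give a full answer, up to logarithms, with CASGO (**C**ascaded **A**daptive **S**tructured **G**radient **O**ptimization). It chains preconditioned learners with increasing damping, and each learner decides which directions of its predecessor's output to overwrite. We prove the following.

- CASGO attains the direction-by-direction minimum, up to logarithmic factors, for smooth objectives (Theorem 2). A nonsmooth analogue also holds (Theorem 1).
- With one stage there are no logarithmic factors, and (2) is the limit of zero damping. When $V^2$ is proportional to $L$, the resulting stochastic term is optimal up to an absolute constant (Corollary 3).
- For $m\le n$ we give a lower bound for every pair of spectra (Theorem 4), and we identify the best stochastic term when $L$ and $V$ are known (Theorem 5).

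## 2 Related Work

**Matrix preconditioning.** ASGO descends from AdaGrad [Duchi et al., 2011] and Shampoo [Gupta et al., 2018]. Xie et al. [2025b] accelerated it using projections. Jiang et al. [2026] avoided projections with Leon, which takes the polar factor of an augmented matrix. Kovalev [2026] accelerated Leon by accumulating gradient differences. Each stage of CASGO uses a damped form of Leon's potential, and the one-stage method is a close relative of Kovalev's. Our conversion from regret to accelerated rates follows Cutkosky [2019], Kavis et al. [2019] and Joulani et al. [2020].

**Spectrum-dependent rates.** Trading approximation error against noise is classical for least squares [Caponnetto and De Vito, 2007; Dieuleveut and Bach, 2016]. Li et al. [2022] and Ma et al. [2022] use spectral decay to obtain dimension-independent bounds for private SGD in Euclidean geometry. Parts (a) of Theorems 1 and 2 combine this familiar trade-off with Leon's potential. Chains of online learners appear in online boosting [Beygelzimer et al., 2015]. The main new ingredients here are the learned matrix filters between stages and the analysis of each stage on a subspace unknown to it (Lemma 4).

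## 3 The CASGO Algorithm

### 3.1 Notation and problem setting

We minimize $f(W)=\mathbb E_\xi f(W,\xi)$ over $\mathbb R^{m\times n}$. Each oracle call returns a stochastic (sub)gradient $\nabla f(W;\xi)$ for a fresh sample $\xi$. We use the following notation.

- $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$ are the spectral, trace and Frobenius norms, and $\|X\|_L^2=\operatorname{tr}(X^\top LX)$.
- A *contraction* has spectral norm at most one. All projectors are orthogonal.
- $\lambda_i$, $v_i$ and $q_i$ are the eigenvalues of $L$, $V$ and $Q$ in nonincreasing order.
- $N=MT$, and $c$ is an absolute constant that may change between occurrences.

For $x_1\ge\dots\ge x_m\ge0$, define the nonincreasing sequence
$$\bar x_i=\Big(\frac1i\sum_{k\ge i}x_k^2\Big)^{1/2}.\qquad\text{Then}\qquad\sum_i\bar x_i\le2\sum_ix_i .\tag{3}$$
Indeed, $\sum_i\bar x_i$ is a norm of $x$, and on the indicator of $\{1,\dots,k\}$ it is at most $\sum_{i\le k}\sqrt{k/i}\le2k$. Every such $x$ is a nonnegative combination of these indicators.

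### 3.2 CASGO (Algorithm 1)

For $C\succeq0$ and $\delta>0$, put
$$\pi_\delta(A,C)=\big(\max\{\delta^2,\ AA^\top+C\}\big)^{-1/2}A,$$
where the maximum acts on eigenvalues. This matrix is a contraction.

> **Algorithm 1 (CASGO).**
> **Input:** $W_0$, radius $D$, horizon $T$, batch size $M$, damping $\epsilon>0$, number of stages $J$.
>
> Set $\epsilon_j=2^{j-1}\epsilon$, $O=[I_m,\,0]\in\mathbb R^{m\times(m+n)}$, $G_0=0$, $C_0=0$ and $S_0^j=0$. For $t=1,\dots,T$:
>
> 1. Set $Z_t^0=0\in\mathbb R^{m\times n}$. For $j=1,\dots,J$, compute
> $$Y_t^j=\begin{bmatrix}Z_t^{j-1}\\ I_n\end{bmatrix},\qquad A_t^j=\epsilon_jO-S_{t-1}^j-tG_{t-1}(Y_t^j)^\top,$$
> $$X_t^j=\pi_{\epsilon_j}(A_t^j,C_{t-1}),\qquad Z_t^j=X_t^jY_t^j .$$
> 2. Set $W_t=\frac{t-1}{t+1}W_{t-1}+\frac2{t+1}(W_0+DZ_t^J)$.
> 3. Let $G_t$ be the mean of $M$ oracle calls at $W_t$.
> 4. Set $S_t^j=S_{t-1}^j+tG_t(Y_t^j)^\top$ for each $j$, and $C_t=C_{t-1}+Jt^2(G_t-G_{t-1})(G_t-G_{t-1})^\top$.
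>
> **Output:** $W_T$.

Each stage learns an affine map of its input. It starts from $O$, which passes the input through unchanged. Among the maps it competes with is $[I-P,\,PU]$, which overwrites the directions in the range of a projector $P$ with those of a target $U$.

An iteration uses one minibatch and $J$ inverse square roots of $m\times m$ matrices. By induction, $\|Z_t^j\|_{\rm op}^2\le\|Y_t^j\|_{\rm op}^2\le j$. Thus $\|W_t-W_0\|_{\rm op}\le\sqrt J D$ without any projection of the iterates.

For the full cascade, the damping levels only need to cover the scale $\Gamma$ of the problem:
$$2^J\epsilon\ge8JT^2\Gamma .\tag{4}$$
So $J$ can be taken logarithmic in $T$, in $1/\epsilon$, and in any overestimate of $\Gamma$.

## 4 Nonsmooth Theory

**Assumption 1 (Convexity).** $f$ is convex and has a minimizer $W_*$ with $\|W_*-W_0\|_{\rm op}\le D$.

**Assumption 2 (Variance).** There is $V\succ0$ such that, at every $W$, the noise $\zeta=\nabla f(W;\xi)-\nabla f(W)$ satisfies $\mathbb E\zeta=0$ and $\mathbb E[\zeta\zeta^\top]\preceq V^2$.

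Write $\mathrm{Err}=\mathbb Ef(W_T)-f(W_*)$.

**Theorem 1 (Nonsmooth convergence).** *Let Assumptions 1 and 2 hold, and let $\nabla f(W)\nabla f(W)^\top\preceq Q^2$ for all $W$, where $Q\succ0$.*

*(a) If $J=1$ and $\epsilon=\tau T^2$ for some $\tau>0$, then*
$$\mathrm{Err}\le cD\Big[\frac{\|Q\|_*}{\sqrt T}+\sum_i\min\{q_i,\tau\}+\sum_i\min\Big\{\frac{v_i}{\sqrt N},\frac{v_i^2}{N\tau}\Big\}\Big].$$

*(b) If (4) holds with $\Gamma=\|Q\|_*+\|V\|_*$, then*
$$\mathrm{Err}\le cD\Big[\frac{J^{3/2}\|Q\|_*}{\sqrt T}+\sum_i\min\Big\{J^2\bar q_i,\frac{J^{3/2}\bar v_i}{\sqrt N}\Big\}+\frac{\epsilon m}{T^2}\Big].$$

**Comparison with ASGO.** Under these hypotheses, Corollary 2 of An et al. gives a rate of order $D_{\rm op}(\|Q\|_*/\sqrt T+\|V\|_*/\sqrt N)$. Part (a) recovers it as $\tau\to0$, with the initial distance in place of $D_{\rm op}$. Part (b) caps the contribution of each index, however large its noise. The proof is in Appendix B.

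## 5 Smooth Theory

**Assumption 3 (Smoothness).** There is $L\succ0$ such that $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac12\|Y-X\|_L^2$ for all $X,Y$.

The next theorem is the main result.

**Theorem 2 (Smooth convergence).** *Let Assumptions 1–3 hold.*

*(a) If $J=1$ and $\epsilon=\tau T^2$ for some $\tau>0$, then*
$$\mathrm{Err}\le c\Big[\frac{D^2\|L\|_*}{T^2}+\sum_i\min\{D^2\lambda_i,D\tau\}+D\sum_i\min\Big\{\frac{v_i}{\sqrt N},\frac{v_i^2}{N\tau}\Big\}\Big].$$

*(b) If (4) holds with $\Gamma=D\|L\|_*+\|V\|_*$, then*
$$\mathrm{Err}\le c\Big[\frac{J^3D^2\|L\|_*}{T^2}+\sum_i\min\Big\{J^4D^2\lambda_i,\frac{J^{3/2}D\bar v_i}{\sqrt N}\Big\}+\frac{\epsilon mD}{T^2}\Big].$$

The matrices $L$ and $V$ need not commute.

**Corollary 3.** *If also $V^2=\sigma^2L$, then $J=1$ and $\tau=\sigma^2/(DN)$ give*
$$\mathrm{Err}\le c\Big[\frac{D^2\|L\|_*}{T^2}+\sum_i\min\Big\{D^2\lambda_i,\frac{Dv_i}{\sqrt N}\Big\}\Big].$$
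*For $m\le n$ and every $L$, any method using $N$ samples has worst-case error at least an absolute constant times the last sum.*

**Comparison with ASGO and accelerated Leon.** Part (a) tends to (2) as $\tau\to0$. By (3), part (b) with small $\epsilon$ never exceeds (2) by more than powers of $J$. Both parts can be much smaller than (2).

- Let $D=1$, $V^2=L$ and $\lambda_i=i^{-a}$ with $1<a<2$. The stochastic term in (1) and (2) has order $m^{1-a/2}/\sqrt N$, which diverges with $m$. The one in Corollary 3 is $O_a(N^{-(1-1/a)})$ for every $m$.
- Let $D=1$, $\lambda_i=1/m$, $v_1=\sqrt N$, and $v_i=\sqrt N/m^2$ for $i\ge2$. The bound (2) is at least a constant, and so is the bound in part (a) for every $\tau$. The sum in part (b) is $O(J^4/m)$. The cascade bound therefore gains more than an optimal choice of damping does.

**Remark.** For a diagonal method, one can bound regret on selected coordinates and use smoothness on the others. A full preconditioner mixes directions, so its regret does not split in this way. We compare each stage with an auxiliary copy from which some directions have been deleted. The copy does not pay for their noise, and its iterates differ from the real ones by little more than a low-rank matrix (Lemma 2). Later stages filter the steep directions out of this difference. The proofs are in Appendix C.

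## 6 Further Discussions on CASGO

**Optimality for every pair of spectra.** The tail averages in Theorem 2(b) are needed, up to logarithms, when the eigenvectors of $L$ are unknown and the output is bounded.

**Theorem 4.** *Let $m\le n$ and $R\ge1$, and fix positive spectra $(\lambda_i)$ and $(v_i)$. Consider any randomized method that makes $N$ oracle calls and returns $\widehat W$ with $\|\widehat W-W_0\|_{\rm op}\le RD$. Some problem satisfying Assumptions 1–3 with these spectra has*
$$\mathbb Ef(\widehat W)-f(W_*)\ge\frac1{16R(1+\ln m)^{3/2}}\sum_i\min\Big\{D^2\lambda_i,\frac{D\bar v_i}{\sqrt N}\Big\}.$$

CASGO is such a method, with $R=\sqrt J$.

**Known matrices.** If $L$ and $V$ are given, a filter can be chosen in advance. Define
$$\rho=\min_{K\in\mathbb R^{m\times m}}\Big\{\frac{D\|KV\|_*}{\sqrt N}+D^2\|(I-K)L^{1/2}\|_{\rm F}^2\Big\}.$$

**Theorem 5.** *Under Assumptions 1–3, Algorithm 1 with $J=1$, fed with $KG_t$ for a minimizing $K$, satisfies*
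$$\mathrm{Err}\le c\Big[\rho+\frac{D^2\|L\|_*+\epsilon mD}{T^2}\Big].$$
*If $m\le n$, then for every $L$ and $V$, every method making $N$ oracle calls has worst-case error at least $3\rho/64$. If $L=\operatorname{diag}(\lambda_i)$ and $V=\operatorname{diag}(v_i)$ in a common orthonormal basis, then $\rho\ge\frac34\sum_i\min\{D^2\lambda_i,Dv_i/\sqrt N\}$.*

Both theorems are proved in Appendix D.

## 7 Conclusions

The trace norm of the noise is not the right measure of difficulty under the assumptions of ASGO. Curvature limits the harm that noise can cause at each part of the spectrum, and a cascade of preconditioned learners exploits this without knowing either matrix.

Several limitations remain. The full cascade loses powers of $J$, the one-stage method needs a tuned damping, and both need $D$. The lower bounds concern the stochastic term for $m\le n$, and we do not claim that the $T^{-2}$ term is optimal for each $L$. We have not tested the method experimentally.

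## Appendix A. Auxiliary Lemmas

We use the following standard facts about positive matrices [Bhatia, 1997]:

- The square root preserves the Löwner order, and the inverse square root reverses it.
- The map $A\mapsto\operatorname{tr}h(A)$ is concave when $h$ is concave.
- $\operatorname{tr}(A+B)^{1/2}\le\operatorname{tr}A^{1/2}+\operatorname{tr}B^{1/2}$.

Put $\nu_\delta(C)=\operatorname{tr}\big((\delta^2I+C)^{1/2}-\delta I\big)$. Let $\operatorname{clip}(B)$ replace each singular value $s$ of $B$ by $\min\{s,1\}$. Then $\pi_\delta(A,C)$ is the first block of $\operatorname{clip}([A,C^{1/2}]/\delta)$.

**Lemma 1 (Regret of one stage).** *Let $O$ be any contraction. Suppose that $C_0=0$ and $C_t-C_{t-1}\succeq(H_t-\hat H_t)(H_t-\hat H_t)^\top$. Set*
$$X_t=\pi_\delta\Big(\delta O-\sum_{s<t}H_s-\hat H_t,\ C_{t-1}\Big).$$
*Then every contraction $X$ satisfies*
$$\sum_{t=1}^T\langle H_t,X_t-X\rangle\le\frac\delta2\|X-O\|_{\rm F}^2+5\nu_\delta(C_T).$$

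*Proof.* Let $h(x)=x/(2\delta)$ for $x\le\delta^2$, and $h(x)=\sqrt x-\delta/2$ otherwise. This function is concave and $C^1$, with $h'(x)\le(2(\delta^2+x))^{-1/2}$. Define
$$\Psi(A,C)=\operatorname{tr}h(AA^\top+C)=\max_{\|B\|_{\rm op}\le1}\Big\{\langle[A,C^{1/2}],B\rangle-\frac\delta2\|B\|_{\rm F}^2\Big\}.$$
As a function of $A$, it is convex and $1$-Lipschitz in the trace norm, with gradient $\pi_\delta(A,C)$.

Write $\Lambda_t=(\delta^2I+C_t)^{1/2}$ and $e_t=\operatorname{tr}(\Lambda_t-\Lambda_{t-1})$. For all $A$ and $C$,
$$h'(AA^\top+C)\preceq2^{-1/2}(\delta^2I+AA^\top+C)^{-1/2}\preceq2^{-1/2}(\delta^2I+C)^{-1/2}.$$
Concavity of $\operatorname{tr}h$ therefore gives
$$\Psi(A+B,C_{t-1})\le\Psi(A,C_{t-1})+\langle\pi_\delta(A,C_{t-1}),B\rangle+2^{-1/2}\|B\|^2_{\Lambda_{t-1}^{-1}}.\tag{5}$$
Integrating the same derivative bound along the segment from $C_{t-1}$ to $C_t$ gives
$$\Psi(A,C_t)\le\Psi(A,C_{t-1})+\sqrt2\,e_t.\tag{6}$$

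Let $\Delta=\hat H_t-H_t$ and $K=\Lambda_t^{-1}\Delta$, which is a contraction. Split $\Delta=\Delta'+\Delta''$, where $\Delta'=\Lambda_{t-1}K$ and $\Delta''=(\Lambda_t-\Lambda_{t-1})K$. Then $\|\Delta''\|_*\le e_t$, and
$$\|\Delta'\|^2_{\Lambda_{t-1}^{-1}}\le\|K\|^2_{\Lambda_t}\le\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t^2-\Lambda_{t-1}^2)\big)=2e_t-\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})^2\big)\le2e_t.$$

Put $A_t=\delta O-\sum_{s\le t}H_s$ and $\hat A=A_{t-1}-\hat H_t$, so that $A_t=\hat A+\Delta$. Apply (6), then the Lipschitz bound to $\Delta''$, and then (5) to $\Delta'$. Since $|\langle X_t,\Delta''\rangle|\le e_t$, we get
$$\Psi(A_t,C_t)\le\Psi(\hat A,C_{t-1})+\langle X_t,\Delta\rangle+(2+2\sqrt2)e_t .$$
By convexity, $\Psi(\hat A,C_{t-1})\le\Psi(A_{t-1},C_{t-1})-\langle X_t,\hat H_t\rangle$. Hence
$$\Psi(A_t,C_t)\le\Psi(A_{t-1},C_{t-1})-\langle H_t,X_t\rangle+5e_t .$$
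Sum over $t$, and use $\Psi(A_0,0)=\frac\delta2\|O\|_{\rm F}^2$ and $\Psi(A_T,C_T)\ge\langle A_T,X\rangle-\frac\delta2\|X\|_{\rm F}^2$. ∎

**Lemma 2 (Stability under low-rank changes).** *Let $\kappa\ge1$. If $\|B\|_{\rm op},\|B'\|_{\rm op}\le\kappa$ and $\operatorname{rank}(B-B')\le d$, then*
$$\|\operatorname{clip}(B)-\operatorname{clip}(B')\|_{\rm F}^2\le256\,d\log_2(4\kappa).$$

*Proof.* Let $\phi(x)=x/\max\{1,|x|\}$ and $r_s(x)=s/(x+\mathrm is)$. Given $x,y\in[-\kappa,\kappa]$, put $w=\max\{1,|x|,|y|\}$ and choose a power of two $s\in[w,2w)$. Then
$$|\phi(x)-\phi(y)|\le\frac{2|x-y|}w,\qquad|r_s(x)-r_s(y)|\ge\frac{|x-y|}{2s}\ge\frac{|x-y|}{4w}.$$
Thus $|\phi(x)-\phi(y)|^2\le64\sum_s|r_s(x)-r_s(y)|^2$. The sum runs over the powers of two in $[1,2\kappa)$, of which there are at most $\log_2(4\kappa)$.

Let $\mathcal B=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}$, and define $\mathcal B'$ likewise. Denote their orthonormal eigenpairs by $(x_k,a_k)$ and $(y_l,b_l)$. For any function $r$,
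$$\|r(\mathcal B)-r(\mathcal B')\|_{\rm F}^2=\sum_{k,l}|r(x_k)-r(y_l)|^2\langle a_k,b_l\rangle^2 .$$
The scalar inequality therefore carries over to Frobenius norms.

By the resolvent identity, $r_s(\mathcal B)-r_s(\mathcal B')$ has rank at most $2d$. Its spectral norm is at most $2$, so its squared Frobenius norm is at most $8d$. Finally, $\|\phi(\mathcal B)-\phi(\mathcal B')\|_{\rm F}^2=2\|\operatorname{clip}(B)-\operatorname{clip}(B')\|_{\rm F}^2$. ∎

## Appendix B. Proof of Nonsmooth Convergence

Replacing $f$ by $f(W_0+D\,\cdot)/D$ leaves the gradients unchanged, replaces $L$ by $DL$, and divides errors by $D$. From now on we therefore take $W_0=0$ and $D=1$. Write
$$U=W_*,\qquad Z_t=Z_t^J,\qquad \alpha_t=\frac{t(t+1)}2,\qquad g_0=0,\qquad g_t=\nabla f(W_t)\quad(t\ge1).$$

**Lemma 3 (Conversion).** *We have $\alpha_T(f(W_T)-f(U))\le\sum_tt\langle g_t,Z_t-U\rangle$. Under Assumption 3, one may subtract from the right side*
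$$\frac12\sum_t\Big(\alpha_{t-1}\|g_t-g_{t-1}\|_{L^{-1}}^2+t\|g_t\|_{L^{-1}}^2\Big).$$

*Proof.* The increment of $\alpha_t(f(W_t)-f(U))$ at time $t$ is
$$\alpha_{t-1}\big(f(W_t)-f(W_{t-1})\big)+t\big(f(W_t)-f(U)\big).$$
Bound both differences by convexity at $W_t$, and use $\alpha_{t-1}(W_t-W_{t-1})+t(W_t-U)=t(Z_t-U)$. In the smooth case, use instead $\nabla f(U)=0$ and the inequality [Nesterov, 2018, Theorem 2.1.5]
$$f(X)-f(Y)\le\langle\nabla f(X),X-Y\rangle-\tfrac12\|\nabla f(X)-\nabla f(Y)\|_{L^{-1}}^2 .\qquad∎$$

Call deterministic projectors $(P_j,\Pi_j)_{j=1}^J$ on $\mathbb R^m$ *compatible* if
$$P_i\Pi_j=P_i\quad(i\le j),\qquad P_i\Pi_j=0\quad(i>j).$$
The $P_j$ are then mutually orthogonal. In the analysis, stage $j$ is charged only for gradients in the range of $\Pi_j$, and it is asked to correct the range of $P_j$. Put
$$P_0=I-\sum_{j\ge1}P_j,\qquad d_j=\operatorname{rank}(I-\Pi_j),\qquad\kappa=1+\frac{4\sqrt J\,T}\epsilon\sum_t\|G_t\|_{\rm F}.$$

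**Lemma 4 (Decomposition of the cascade).** *For compatible projectors and any sequence $(G_t)$, we can write*
$$Z_t-U=R_t+E_t,\qquad E_t=P_0B_t^0+\sum_{j\ge1}\Pi_jB_t^j ,$$
*where $R_t$ and the $B_t^j$ are bounded functions of $G_1,\dots,G_{t-1}$. They satisfy*
$$\sum_tt\langle G_t,R_t\rangle\le\sum_{j\ge1}\Big(\epsilon_j\operatorname{tr}P_j+5\nu_{\epsilon_j}(\Pi_jC_T\Pi_j)\Big),\tag{7}$$
$$\|B_t^0\|_{\rm op}\le3J^{3/2},\qquad\|B_t^j\|_{\rm F}^2\le256Jd_j\log_2(4\kappa)\quad(j\ge1).\tag{8}$$

*Proof.* Define the auxiliary copy of stage $j$ and its comparator by
$$\tilde X_t^j=\pi_{\epsilon_j}(\Pi_jA_t^j,\ \Pi_jC_{t-1}\Pi_j),\qquad X_*^j=[\Pi_j-P_j,\ P_jU].$$
Both are unchanged by left multiplication by $\Pi_j$. The comparator is a contraction, because $X_*^j(X_*^j)^\top=\Pi_j-P_j+P_jUU^\top P_j\preceq I$. Also, $\|X_*^j-\Pi_jO\|_{\rm F}^2\le2\operatorname{tr}P_j$. Set
$$R_t^j=(\tilde X_t^j-X_*^j)Y_t^j,\qquad R_t=\sum_jR_t^j,\qquad B_t^j=(X_t^j-\tilde X_t^j)Y_t^j .$$

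*Regret.* Apply Lemma 1 with starting point $\Pi_jO$, accumulators $\Pi_jC_t\Pi_j$, and
$$H_t=t\Pi_jG_t(Y_t^j)^\top,\qquad\hat H_t=t\Pi_jG_{t-1}(Y_t^j)^\top .$$
Its hypothesis holds because $\|Y_t^j\|_{\rm op}^2\le J$. Its iterates are $\tilde X_t^j$, and $\langle H_t,\tilde X_t^j-X_*^j\rangle=t\langle G_t,R_t^j\rangle$. Summing over $j$ proves (7).

*Size of $B_t^j$.* The matrix $B=[A_t^j,C_{t-1}^{1/2}]/\epsilon_j$ has spectral norm at most $\kappa$. The matrices $X_t^j$ and $\tilde X_t^j$ are the first blocks of $\operatorname{clip}(B)$ and $\operatorname{clip}(\Pi_jB)$. Since $B-\Pi_jB$ has rank at most $d_j$, Lemma 2 gives the second bound in (8).

*The decomposition.* The definitions give $\Pi_jZ_t^j=(\Pi_j-P_j)Z_t^{j-1}+P_jU+R_t^j+\Pi_jB_t^j$. Equivalently,
$$Z_t^j-U=(I-P_j)(Z_t^{j-1}-U)+R_t^j+\Pi_jB_t^j+(I-\Pi_j)(Z_t^j-Z_t^{j-1}).$$
By compatibility, $\prod_{i>j}(I-P_i)$ acts as the identity on the range of $\Pi_j$, and as $P_0$ on its orthogonal complement. Unrolling the recursion from $Z_t^0=0$ gives the stated decomposition, with
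$$B_t^0=-U+\sum_j(I-\Pi_j)(Z_t^j-Z_t^{j-1}).$$
This matrix has spectral norm at most $1+2J^{3/2}$. ∎

Since $R_t$ is fixed before $G_t$ is drawn, $\mathbb E\langle G_t,R_t\rangle=\mathbb E\langle g_t,R_t\rangle$. To bound the expectation of (7), define
$$\bar C=2J\sum_tt^2(g_t-g_{t-1})(g_t-g_{t-1})^\top,\qquad u=\frac{2\sqrt J\,T^2}{\sqrt N}.$$

**Lemma 5 (Separating signal from noise).** *If a deterministic projector $\Pi$ annihilates the first $k-1$ eigenvectors of $V$, then*
$$\mathbb E\,\nu_\delta(\Pi C_T\Pi)\le\mathbb E\operatorname{tr}\bar C^{1/2}+\sum_{i\ge k}\min\{uv_i,\ u^2v_i^2/\delta\}.$$

*Proof.* Let $\zeta_t=G_t-g_t$ and $C'=2J\sum_tt^2(\zeta_t-\zeta_{t-1})(\zeta_t-\zeta_{t-1})^\top$. Then $C_T\preceq\bar C+C'$. The $\zeta_t$ are martingale differences with $\mathbb E\zeta_t\zeta_t^\top\preceq V^2/M$, so $\mathbb EC'\preceq u^2V^2$.

Subadditivity and Jensen's inequality bound the left side by $\mathbb E\operatorname{tr}\bar C^{1/2}+\nu_\delta(u^2\Pi V^2\Pi)$. The nonzero eigenvalues of $\Pi V^2\Pi$ are dominated, in order, by $v_k^2,v_{k+1}^2,\dots$. Finally, $\sqrt{\delta^2+x^2}-\delta\le\min\{x,x^2/\delta\}$ for $x\ge0$. ∎

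For $J=1$ and $\epsilon=\tau T^2$, take $\Pi_1=I$ and any $P_1$. Then $E_t=-P_0U$, and Lemmas 4 and 5 give
$$\mathbb E\sum_tt\langle g_t,R_t\rangle\le5\,\mathbb E\operatorname{tr}\bar C^{1/2}+T^2\Big(\tau\operatorname{tr}P_1+20\sum_i\min\Big\{\frac{v_i}{\sqrt N},\frac{v_i^2}{N\tau}\Big\}\Big).\tag{9}$$

For the full cascade we group the directions into *levels* $l=0,\dots,\lfloor\log_2m\rfloor$. Let $\Theta_l$ project onto the orthogonal complement of the first $2^l-1$ eigenvectors of both $V$ and $Q$. In the smooth case, use $L$ in place of $Q$. The projectors decrease from $\Theta_0=I$, and the one following the last level is zero. They satisfy
$$\operatorname{rank}(I-\Theta_l)\le2^{l+1},\qquad\operatorname{rank}(\Theta_l-\Theta_{l+1})\le2^{l+1}.$$

**Lemma 6 (Paying for selected levels only).** *Suppose that (4) holds, that $\Gamma\ge\|V\|_{\rm F}$, and that $\mathbb E\|G_t\|_{\rm F}\le2\sqrt J\,\Gamma$ for all $t$. For every set $\mathcal I$ of levels there are compatible projectors such that*
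$$\mathbb E\sum_tt\langle g_t,R_t\rangle\le\epsilon m+5J\,\mathbb E\operatorname{tr}\bar C^{1/2}+13Ju\sum_{l\in\mathcal I}2^l\bar v_{2^l}.\tag{10}$$
*Moreover, $P_0=\sum_{l\notin\mathcal I}(\Theta_l-\Theta_{l+1})$. For each $j\ge1$, either $\Pi_jB_t^j=0$ for all $t$, or there is a level $l\notin\mathcal I$ with*
$$\Pi_j\preceq\Theta_l,\qquad\mathbb E\|B_t^j\|_{\rm F}^2\le cJ^22^l .\tag{11}$$

*Proof.* Split $\mathcal I$ into maximal runs $[p,q]$ of consecutive levels. Assign each run to the first stage $j$ with $\epsilon_j\ge u\bar v_{2^q}$. Such a stage exists, because (4) gives $\epsilon_J\ge u\|V\|_{\rm F}=u\bar v_1$. Runs with smaller indices are assigned to the same stage or to later ones.

Let $P_j$ be the sum of $\Theta_p-\Theta_{q+1}$ over the runs assigned to stage $j$. Let $\Pi_j=\Theta_p$ for the smallest $p$ among the runs assigned to stages $1,\dots,j$, and let $\Pi_j=0$ if there are none. These projectors are compatible, and $P_0$ is as stated.

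Write $\beta=\sum_{l\in\mathcal I}2^l\bar v_{2^l}$. A run $[p,q]$ assigned to stage $j$ has a projector of rank at most $2^{q+2}$, and $\epsilon_j\le\epsilon+2u\bar v_{2^q}$. The ranks sum to at most $m$. Hence
$$\sum_j\epsilon_j\operatorname{tr}P_j\le\epsilon m+8u\beta .$$

Now suppose that $\Pi_j=\Theta_p$ comes from the run $[p,q]$, so that $\epsilon_j\ge u\bar v_{2^q}$. By Cauchy–Schwarz, $\sum_{2^l\le i<2^{l+1}}v_i\le2^l\bar v_{2^l}$. Therefore
$$\sum_{i\ge2^p}\min\Big\{uv_i,\frac{u^2v_i^2}{\epsilon_j}\Big\}\le u\sum_{l=p}^{q-1}2^l\bar v_{2^l}+\frac u{\bar v_{2^q}}\sum_{i\ge2^q}v_i^2=u\sum_{l=p}^q2^l\bar v_{2^l}\le u\beta .$$
Together with (7) and Lemma 5, this proves (10).

If $\Pi_j$ is $0$ or $I$, then $\Pi_jB_t^j=0$. Otherwise $\Pi_j=\Theta_p$, where $l=p-1$ is a level outside $\mathcal I$, and $d_j\le2^{l+2}$. By (4), $\mathbb E\kappa\le1+2^J$, so $\mathbb E\log_2(4\kappa)\le4J$. Now (8) gives (11). ∎

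**Proof of Theorem 1.** The bound on the subgradients gives $\bar C\preceq8JT^3Q^2$, so $\operatorname{tr}\bar C^{1/2}\le3\sqrt J\,T^{3/2}\|Q\|_*$.

(a) Let $P_1$ project onto the eigenvectors of $Q$ with $q_i>\tau$. Then $\langle g_t,E_t\rangle\le\|P_0g_t\|_*\le\sum_{q_i\le\tau}q_i$. Combine this with (9) and Lemma 3, and divide by $\alpha_T$.

(b) Lemma 6 applies, since $\mathbb E\|G_t\|_{\rm F}\le\|Q\|_{\rm F}+\|V\|_{\rm F}\le\Gamma$. For every level,
$$\|\Theta_lg_t\|_{\rm F}^2\le\operatorname{tr}(\Theta_lQ^2)\le2^l\bar q_{2^l}^{\,2},\qquad\text{and so}\qquad\|(\Theta_l-\Theta_{l+1})g_t\|_*\le\sqrt2\cdot2^l\bar q_{2^l}.$$
By (8) and (11),
$$\mathbb E\langle g_t,E_t\rangle\le\mathbb E\Big[3J^{3/2}\|P_0g_t\|_*+\sum_{j\ge1}\|\Pi_jg_t\|_{\rm F}\|\Pi_jB_t^j\|_{\rm F}\Big]\le cJ^2\sum_{l\notin\mathcal I}2^l\bar q_{2^l}.$$
Lemma 3 and (10) now give
$$\mathrm{Err}\le c\Big[\frac{J^{3/2}\|Q\|_*}{\sqrt T}+\frac{\epsilon m}{T^2}+\sum_{l\in\mathcal I}2^l\frac{J^{3/2}\bar v_{2^l}}{\sqrt N}+\sum_{l\notin\mathcal I}2^lJ^2\bar q_{2^l}\Big].$$
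The algorithm does not depend on $\mathcal I$, so we may choose the smaller charge at every level. To finish, use $\sum_l2^lx_{2^l}\le2\sum_ix_i$, which holds for every nonnegative nonincreasing sequence. ∎

## Appendix C. Proof of Smooth Convergence

Put $\mathcal G=\sum_tt^2\|g_t-g_{t-1}\|_{L^{-1}}^2$. Since $\alpha_{t-1}\ge t^2/4$ for $t\ge2$, the subtracted term in Lemma 3 is at least $\mathcal G/8+\frac14\sum_tt\|g_t\|_{L^{-1}}^2$. Also, $\langle g,E\rangle\le\frac14\|g\|_{L^{-1}}^2+\|E\|_L^2$. So any decomposition $Z_t-U=R_t+E_t$ satisfies
$$\alpha_T\big(f(W_T)-f(U)\big)\le\sum_tt\langle g_t,R_t\rangle+\sum_tt\|E_t\|_L^2-\frac{\mathcal G}8.\tag{12}$$
For any $m\times m$ matrix $K$, Hölder's inequality gives $\|K\bar C^{1/2}\|_*\le\|KL^{1/2}\|_{\rm F}\sqrt{2J\mathcal G}$. Maximizing over $\mathcal G$ yields
$$5J\|K\bar C^{1/2}\|_*-\frac{\mathcal G}8\le100J^3\|KL^{1/2}\|_{\rm F}^2.\tag{13}$$

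**Proof of Theorem 2.** (a) Let $P_1$ project onto the eigenvectors of $L$ with $\lambda_i>\tau$. Then $\|E_t\|_L^2=\|P_0U\|_L^2\le\sum_{\lambda_i\le\tau}\lambda_i$. Take expectations in (12), insert (9), and use (13) with $K=I$.

(b) We have $\|W_t-U\|_{\rm op}\le2\sqrt J$. By smoothness,
$$\|g_t\|_{\rm F}^2\le\lambda_1\|g_t\|_{L^{-1}}^2\le\lambda_1\|W_t-U\|_L^2\le4J\|L\|_*^2 .$$
Hence Lemma 6 applies. Since $\|\Theta_lL\Theta_l\|_{\rm op}\le\lambda_{2^l}$, we have $\operatorname{tr}(P_0L)\le2\sum_{l\notin\mathcal I}2^l\lambda_{2^l}$. By (8) and (11),
$$\mathbb E\|E_t\|_L^2\le18J^3\operatorname{tr}(P_0L)+2J\sum_{j\ge1}\mathbb E\|\Pi_jB_t^j\|_L^2\le cJ^4\sum_{l\notin\mathcal I}2^l\lambda_{2^l}.$$
Combining this with (10), (12) and (13) gives
$$\mathrm{Err}\le c\Big[\frac{J^3\|L\|_*+\epsilon m}{T^2}+\sum_{l\in\mathcal I}2^l\frac{J^{3/2}\bar v_{2^l}}{\sqrt N}+\sum_{l\notin\mathcal I}2^lJ^4\lambda_{2^l}\Big].$$
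Choose the smaller charge at each level, and pass to the sum over $i$ as in the proof of Theorem 1. ∎

**Proof of Corollary 3.** With $D=1$ and $\tau=\sigma^2/N$, we have
$$\frac{v_i^2}{N\tau}=\lambda_i,\qquad\min\{\lambda_i,\tau\}\le\sqrt{\lambda_i\tau}=\frac{v_i}{\sqrt N}.$$
Both sums in Theorem 2(a) are therefore at most $\sum_i\min\{\lambda_i,v_i/\sqrt N\}$. The lower bound follows from Theorem 5. ∎

## Appendix D. Proofs for Section 6

We keep $W_0=0$ and $D=1$. For $b>0$, let $\psi_b(x)=\int_0^x y/\max\{b,|y|\}\,dy$ be the Huber function. It is even and convex, with $|\psi_b'|\le1$. Its derivative is $1/b$-Lipschitz, and $\psi_b(x)=x^2/(2b)$ for $|x|\le b$.

**Proof of Theorem 4.** Fix positive integers $k,d$ with $dk\le m$, and put
$$s=\min\Big\{\lambda_k,\ \frac{\sqrt d\,v_{dk}}{2R\sqrt N}\Big\}.$$

*The problems.* For $\omega\in\{\pm1\}^{dk}$, let $U_\omega$ have entry $\omega_i/\sqrt d$ at position $(i,\lceil i/d\rceil)$ for $i\le dk$, and zeros elsewhere. Its first $k$ columns are orthonormal. Define
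$$f_\omega(W)=\psi_{ks}\big(s\langle U_\omega,W\rangle-ks\big).$$
This convex function attains its minimum, zero, at the contraction $U_\omega$.

Let $L$ have the prescribed spectrum, with the nonzero columns of $U_\omega$ as its first $k$ eigenvectors. Then
$$\frac sk\langle U_\omega,X\rangle^2\le\frac sk\|U_\omega\|_{L^{-1}}^2\|X\|_L^2\le\|X\|_L^2,$$
so Assumption 3 holds. The oracle adds independent $\mathcal N(0,v_{dk}^2)$ noise at the $dk$ positions above. Assumption 2 then holds with $V=\operatorname{diag}(v_i)$.

*The information bound.* Draw $\omega$ uniformly. Every gradient is supported on the noisy positions and has squared Frobenius norm at most $ks^2$. Compare the transcript with the one produced by an oracle that returns only noise. The chain rule for relative entropy gives
$$I(\omega;\widehat W)\le\frac{Nks^2}{2v_{dk}^2}\le\frac{dk}{8R^2}.$$

We use Lemma 1 of Xu and Raginsky [2017]: if $F(\omega,W)$ is centered and sub-Gaussian with variance proxy $\gamma^2$ under the product of the marginals, then its mean under the joint law is at most $\sqrt{2\gamma^2I(\omega;W)}$. For fixed $W$ with $\|W\|_{\rm op}\le R$, the sign sum $\langle U_\omega,W\rangle$ is centered with variance proxy $kR^2/d$. Hence $\mathbb E\langle U_\omega,\widehat W\rangle\le k/2$. By Jensen's inequality,
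$$\mathbb Ef_\omega(\widehat W)\ge\psi_{ks}(ks/2)=ks/8,$$
and some fixed $\omega$ has at least this error.

*The choice of $d$ and $k$.* Let $\ell=1+\ln m$. Grouping indices into blocks of length $k$ gives $\bar v_k^2\le\sum_dv_{dk}^2\le\ell\max_d d\,v_{dk}^2$. For the maximizing $d$,
$$s\ge\frac{\min\{\lambda_k,\bar v_k/\sqrt N\}}{2R\sqrt\ell}.$$
Finally, maximize over $k$, using $\sum_kx_k\le\ell\max_kkx_k$ for nonnegative $x$. ∎

**Proof of Theorem 5.** *Upper bound.* Apply Lemma 4 to the sequence $KG_t$ with $P_1=\Pi_1=I$, and separate signal from noise as in Lemma 5. This gives
$$\mathbb E\sum_tt\langle Kg_t,Z_t-U\rangle\le\epsilon m+5\,\mathbb E\|K\bar C^{1/2}\|_*+5u\|KV\|_* .$$
In (12), take $R_t=K^\top(Z_t-U)$ and $E_t=(I-K)^\top(Z_t-U)$. Then $\|E_t\|_L^2\le4\|(I-K)L^{1/2}\|_{\rm F}^2$. The claim follows from (13) and $\|KL^{1/2}\|_{\rm F}^2\le2\|L\|_*+2\rho$.

*A dual formula.* Write the trace norm as a maximum over contractions $\Omega$, and exchange the minimum and the maximum. The exchange is valid because the objective is convex in $K$ and linear in $\Omega$, and the contractions form a compact convex set. Minimizing the resulting quadratic in $K$ gives
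$$\rho=\max\Big\{\operatorname{tr}Y-\tfrac14\|YL^{-1/2}\|_{\rm F}^2\ :\ Y=\Omega V/\sqrt N,\ \|\Omega\|_{\rm op}\le1\Big\}.$$
In the diagonal case, the choice $Y=\operatorname{diag}(\min\{\lambda_i,v_i/\sqrt N\})$ proves the last claim of the theorem.

*Lower bound.* Take a maximizing $Y$, and put $b=\operatorname{tr}Y$ and $B=[Y^\top,0]\in\mathbb R^{m\times n}$. Since $\rho>0$,
$$b\ge\rho,\qquad\|B\|_{L^{-1}}^2\le4b,\qquad BB^\top\preceq V^2/N.$$
The convex functions $f_\pm(W)=\frac14\psi_b(\langle B,W\rangle\mp b)$ therefore satisfy Assumption 3, and they attain their minimum, zero, at $\pm[I_m,0]$. Let the oracle add the noise $\sqrt N\,\xi B$ with $\xi\sim\mathcal N(0,1)$, which satisfies Assumption 2.

At every point, the two gradients are multiples of $B$ whose coefficients differ by at most $1/2$. After $N$ calls, the two transcripts have relative entropy at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

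We have $f_+(W)\ge b/8$ when $\langle B,W\rangle\le0$, and $f_-(W)\ge b/8$ otherwise. One of the two problems thus has expected error at least
$$\frac b8\cdot\frac{1-1/4}2\ge\frac{3\rho}{64}.\qquad∎$$
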